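# Localization and nearsightedness of the quasi-Grassmannian gradient flow for Schrödinger eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the quasi-Grassmannian gradient flow keeps localized orbitals localized when many eigenpairs are computed. We consider Schrödinger operators on bounded open sets, scaled to be bounded below by $-1$, and exponentially localized initial values whose Gram matrix does not exceed the identity. If the initial energy matrix is nonpositive, the localization length at time $t$ is $O(e^t)$. If, in addition, a fixed gap separates the wanted eigenvalues from the others and from zero, the length is $O(s^{-2})$ for all time, where $s>0$ is the initial overlap with the wanted eigenspace. If instead the Gram matrix is uniformly smaller than the identity, the energy matrix is bounded, and the initial orbitals uniformly cover the negative eigenspace, the length is $O(\min\{1+t,1/g\})$, where $g\in[0,1]$ is the spectral gap at zero. The constants are independent of the domain and of the number of orbitals. The same lengths control the effect of distant changes of the problem that preserve these assumptions. Examples show that the first and third orders are attained, and that in the second bound no exponent smaller than $2$ is valid for all gaps.

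## 1. Introduction

Electronic structure calculations require the lowest eigenfunctions of a Schrödinger operator $\mathcal H$, and their number $N$ grows in proportion to the volume of the system. The cost of orthogonalizing $N$ spatially extended functions is then cubic in the volume. Linear-scaling methods avoid this cost by representing the eigenspace with localized orbitals [6, 7, 9].

Gradient flows provide a different way to dispense with orthogonalization. The evolutions of Dai et al. [4] and Chu et al. [2] conserve orthonormality. Wang and Zhou [17] removed the need for orthonormal initial data by means of the quasi-Grassmannian gradient flow
$$
\frac{\mathrm dU}{\mathrm dt}=-\mathcal HU+U\,(U^\top\mathcal HU),\qquad U(0)=U_0,\tag{1.1}
$$
an operator version of Oja's flow [13, 20]. Under sign conditions on $U_0^\top\mathcal HU_0$, they proved well-posedness, exponential decay of the gradient and of the orthogonality error, and the formula
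$$
U(t)=e^{-t\mathcal H}U_0\big[I_N-U_0^\top U_0+U_0^\top e^{-2t\mathcal H}U_0\big]^{-1/2}Q(t),\tag{1.2}
$$
in which $Q(t)$ is an unspecified orthogonal matrix. A discretization and a variant based on the inverse operator are studied in [18, 19].

The flow (1.1) can be started directly from non-orthonormal atomic orbitals. Once the orbitals have spread, however, evaluating $U(U^\top\mathcal HU)$ is as expensive as orthogonalizing them. This raises the question of the present paper: *do localized orbitals stay localized under (1.1), uniformly in $N$?* Formula (1.2) does not settle it. The matrix in brackets typically becomes exponentially ill-conditioned, and $Q(t)$ might mix orbitals that are far apart.

We answer the question in terms of a localization length $\ell(U)$. Let $\mathcal H\geqslant-1$, $U_0^\top U_0\leqslant I_N$ and $\ell(U_0)\leqslant\ell_0$. The following bounds are independent of $N$ and of the domain.

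- If $U_0^\top\mathcal HU_0\leqslant0$, then $\ell(U(t))\leqslant C\ell_0e^t$ with an absolute constant $C$ (Theorem 3.4). This exponential order is attained (Theorem 4.1).
- If moreover $\lambda_N$ is separated from $\lambda_{N+1}$ and from zero, and $U_0$ has overlap $s>0$ with the wanted eigenspace, then $\ell(U(t))\leqslant Cs^{-2}$ up to and including $t=\infty$ (Theorem 3.6). No smaller exponent is valid for all gaps, even for the limit (Theorem 4.1).
- If $U_0^\top U_0\leqslant(1-\eta)I_N$, the matrix $U_0^\top\mathcal HU_0$ is bounded, and $U_0$ covers the negative eigenspace, then $\ell(U(t))$ grows at most linearly, with no gap assumption. If there is a gap $g$ at zero, it stays below $C/g$ (Theorem 3.8). Both orders are attained (Theorem 4.5). On unions of small cubes, one explicit initial value works for all potentials bounded by $1$ (Proposition 3.9).
- In each case, a change of the problem at distance $R$ that preserves the assumptions changes an orbital by at most $4e^{-R/L}$, where $L$ is the corresponding length (Theorem 3.10).

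The closest earlier results concern static objects. Size-independent decay of spectral projectors and Fermi–Dirac functions is proved in [1], and nearsightedness of the electron density in [14]. Localized bases and tight frames of a gapped spectral subspace are constructed from its projector in [10, 11, 12]. Rubensson et al. [15] prove localization of the iterates of an inverse factorization, with bounds that depend on the condition number. The convergence theory of (1.1) in [16, 17, 20] contains no spatial estimates, and [16, Remark 11] points out the difficulty of describing the rotation $Q(t)$. We know of no earlier localization bound for the orbitals of (1.1).

Several of our tools are classical. Conjugation by exponential weights is due to Combes and Thomas [3], and its use for heat semigroups to Davies [5]. Transporting a basis along a family of projectors goes back to Kato [8], and localized bases are continued along gapped families of Hamiltonians in [12]. Using more orbitals than occupied states, with a shift that selects these states, is an idea of Kim, Mauri and Galli [9]. Our main step is to write (1.1) as a parallel transport in an extended space and to estimate this transport in weighted norms, which controls $Q(t)$ without computing it.

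Section 2 defines the localization length and represents the solution. Section 3 proves the upper bounds and nearsightedness, and Section 4 the lower bounds. Section 5 contains concluding remarks. The proofs of the lemmas and of Proposition 3.9 are collected in the Appendix.

## 2. Preliminaries

### 2.1. Notation and preliminary lemmas

Let $\Omega\subset\mathbb R^d$ be bounded and open, let $\mathcal V\in L^\infty(\Omega)$ be real, and let $\mathcal H=-\Delta+\mathcal V$ with Dirichlet conditions. Its eigenvalues are $\lambda_1\leqslant\lambda_2\leqslant\cdots$, with real orthonormal eigenfunctions $v_j$. We always assume
$$
\mathcal H\geqslant-1.\tag{2.1}
$$
When $\lambda_1<0$, this is achieved by measuring length in units of $|\lambda_1|^{-1/2}$ and time in units of $|\lambda_1|^{-1}$.

We regard a family of orbitals $U=(u_1,\dots,u_N)$ as an operator from $\mathbb C^N$ to $L^2(\Omega)$. Its energy is $E(U)=\frac12\operatorname{tr}(U^\top\mathcal HU)$. For an operator $T$, $\|T\|$ is the *operator* norm and $T^\top$ is the transpose without complex conjugation. The identity operator is $\mathcal I$. The letters $C$ and $c$ denote positive constants whose dependence is specified in each result.

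Every index $i$ has a fixed center $x_i\in\mathbb R^d$. A *weight* is a real $1$-Lipschitz function $\phi$ on $\mathbb R^d$. It acts on $L^2(\Omega)$ by multiplication, on $\mathbb C^N$ as $\operatorname{diag}(\phi(x_i))$, and on direct sums componentwise. For an operator $T$ between such spaces, put
$$
T^{[r]}=e^{r\phi}Te^{-r\phi}.
$$
This operation preserves products and inverses, and $(T^\top)^{[r]}=(T^{[-r]})^\top$.

**Definition 2.1.** For a fixed weight, $T$ is *$(\rho,K)$-local* if $\|T^{[r]}\|\leqslant K$ for all real $r$ with $|r|\leqslant1/\rho$. If $\|U\|\leqslant1$, the *localization length* $\ell(U)$ is the least $\ell\geqslant1$ such that $U$ is $(\ell,2)$-local for every weight.

The choice $\phi(x)=|x-x_i|$ gives
$$
\big\|e^{|x-x_i|/\ell(U)}u_i\big\|_{L^2}\leqslant2,\qquad1\leqslant i\leqslant N.\tag{2.2}
$$

**Lemma 2.2.** *Let $T$ be $(\rho,K)$-local. Then:*

(a) *$\|T^{[r]}-T\|\leqslant2K\rho|r|$ for $|r|\leqslant1/\rho$, and $\|\phi T-T\phi\|\leqslant2K\rho$;*

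(b) *$T$ is $(\rho/\theta,\ \|T\|^{1-\theta}K^\theta)$-local for $0<\theta\leqslant1$.*

*Proof.* See Appendix A.1. ∎

If (2.2) holds with some $\rho\geqslant1$ in place of $\ell(U)$, then $U$ is $(\rho,2\sqrt N)$-local, and (b) gives $\ell(U)\leqslant\rho\log_2(2\sqrt N)$. Thus $\ell(U)$ agrees with the decay length of the individual orbitals up to a logarithmic factor.

**Lemma 2.3.** *For real $r$ and $\operatorname{Re}z>0$,*
$$
\big\|(e^{-z\mathcal H})^{[r]}\big\|\leqslant\exp\big(\operatorname{Re}z+r^2|z|^2/\operatorname{Re}z\big).
$$
*In particular, $e^{-z\mathcal H}$ is $(1,e^6)$-local if $|z|\leqslant2$ and $|\operatorname{Im}z|\leqslant\operatorname{Re}z$.*

*Proof.* This is a form of Davies' estimate [5]; see Appendix A.2. ∎

### 2.2. Representation of the flow

From now on the initial value is real and satisfies
$$
U_0\in\big(H_0^1(\Omega)\big)^N,\qquad U_0^\top U_0\leqslant I_N,\qquad\ell(U_0)\leqslant\ell_0.\tag{2.3}
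$$
Set
$$
D=I_N-U_0^\top U_0,\qquad W(t)=e^{-t\mathcal H}U_0,\qquad M(t)=D+W(t)^\top W(t).
$$
The next lemma is the version of (1.2) that we need.

**Lemma 2.4.** *Problem (1.1) has a unique solution in $C([0,\infty);(H_0^1)^N)\cap C^1((0,\infty);(L^2)^N)$. It is $U=WG$, where*
$$
G'=G\,U^\top\mathcal HU,\qquad G(0)=I_N,\qquad G^\top MG=I_N.
$$
*In particular, $\|U(t)\|\leqslant1$. If $U_0^\top\mathcal HU_0\leqslant0$, then $\|G(\tau)^{-1}G(t)\|\leqslant1$ for $0\leqslant\tau\leqslant t$.*

*Proof.* See Appendix A.3. ∎

In the extended space $L^2(\Omega)\oplus\mathbb C^N$, define
$$
\hat W=\begin{pmatrix}W\\ I_N\end{pmatrix},\qquad\hat U=\hat WG=\begin{pmatrix}U\\ G\end{pmatrix},\qquad J=\begin{pmatrix}\mathcal I&0\\0&D\end{pmatrix},\qquad\hat{\mathcal H}=\begin{pmatrix}\mathcal H&0\\0&0\end{pmatrix}.
$$
Then $\hat W^\top J\hat W=M$, and
$$
\Pi=\hat U\hat U^\top J=\hat WM^{-1}\hat W^\top J
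$$
is a projector that does not involve $Q(t)$. Since $\hat U'=-\hat{\mathcal H}\hat U+\hat U\,U^\top\mathcal HU$, we have
$$
\hat U^\top J\hat U=I_N,\qquad\hat U^\top J\hat U'=0,\qquad\hat U'=\Pi'\hat U,\tag{2.4}
$$
where the last identity follows by differentiating $\hat U=\Pi\hat U$. We also have
$$
\|\hat U'\|\leqslant(1+\|\hat U\|)\,\|\mathcal HU\|.\tag{2.5}
$$

## 3. Localization of the flow

In the proofs of Sections 3.1–3.4 the weight is fixed but arbitrary, and $r$ is real.

### 3.1. From the projector to the orbitals

By (2.4), $\hat U$ is transported in parallel along $\Pi$. The following proposition shows that this transport increases the localization length additively in time.

**Proposition 3.1.** *Let $b\geqslant1$. Suppose that, for $0<\tau\leqslant t$, we have $\|\hat U(\tau)\|\leqslant b$, the operator $\Pi(\tau)$ is $(\rho(\tau),b)$-local, and $\Pi'(\tau)$ is $(\rho(\tau),w(\tau))$-local, with $\rho$ and $w$ measurable. If*
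$$
L=\ell_0+\sup_{0<\tau\leqslant t}\rho(\tau)+\int_0^t\rho(\tau)w(\tau)\,\mathrm d\tau
$$
*is finite, then $U(t)$ is $(CL,2)$-local, where $C$ depends only on $b$.*

*Proof.* Let $|r|\leqslant\varepsilon/L$ with $\varepsilon\leqslant1/(4b)$, and put
$$
X=\hat U^{[r]},\qquad\Xi=\Pi^{[r]}-\Pi,\qquad\Gamma=\hat U^\top JX.
$$
Lemma 2.2(a) gives $\|\Xi\|\leqslant2b\rho|r|\leqslant2b\varepsilon\leqslant\frac12$. From $X=\Pi^{[r]}X$ we obtain
$$
X=\hat U\Gamma+\Xi X,\qquad\text{and hence}\qquad\|X\|\leqslant2b\|\Gamma\|.\tag{3.1}
$$
By (2.4) and (3.1), $(\hat U')^\top JX=(\hat U')^\top J\Xi X$. Furthermore, $\hat U^\top J=\hat U^\top J\Pi$ and $\Pi^{[r]}X'=(\Pi\hat U')^{[r]}=0$, so that $\hat U^\top JX'=-\hat U^\top J\Xi X'$. Since $X'=(\Pi')^{[r]}X$,
$$
\Gamma'=(\hat U')^\top J\,\Xi X-\hat U^\top J\,\Xi\,(\Pi')^{[r]}X.
$$
Both terms contain the small factor $\Xi$. With $\|J\|\leqslant1$ and $\|\hat U'\|\leqslant bw$, we find
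$$
\|\Gamma'\|\leqslant8b^3|r|\,\rho w\,\|\Gamma\|.
$$
The initial value $\Gamma(0)=I_N+U_0^\top(U_0^{[r]}-U_0)$ has norm at most $1+4\varepsilon$. Grönwall's inequality, the first block of (3.1), and $\|U\|\leqslant1$ now give
$$
\|U(t)^{[r]}\|\leqslant(1+4b^2\varepsilon)\|\Gamma(t)\|\leqslant(1+4b^2\varepsilon)(1+4\varepsilon)e^{8b^3\varepsilon}.
$$
This is at most $2$ if $\varepsilon$ is small enough in terms of $b$. ∎

The next two lemmas provide the hypotheses of Proposition 3.1.

**Lemma 3.2.** *Let $t=t_0+h$ with $t_0\geqslant0$ and $0<h\leqslant1$. Suppose that $\hat U(t_0)$, $\hat U(t)$ and $G(t_0)^{-1}G(t)$ have norm at most $b$. Let $\rho\geqslant\ell_0$, and suppose that for each $|r|\leqslant1/\rho$ there is an $N\times N$ matrix $S_r$ with*
$$
\big\|\hat W(t_0)^{[r]}S_r-\hat U(t_0)\big\|\leqslant\rho|r|.\tag{3.2}
$$
*Then $\Pi(t)$ is $(C\rho,C)$-local and $\Pi'(t)$ is $\big(C\rho,\ C(\|\hat U'(t)\|/h)^{1/2}\big)$-local, where $C$ depends only on $b$.*

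**Lemma 3.3.** *Suppose that $\|G\|\leqslant b$ on $[0,1]$ and $U_0^\top\mathcal HU_0\leqslant\kappa I_N$ with $\kappa\geqslant0$. For $0<t\leqslant1$, $\Pi(t)$ is $(C\ell_0,C)$-local and $\Pi'(t)$ is $(C\ell_0,Ct^{-3/4})$-local, where $C$ depends only on $b$ and $\kappa$.*

*Proof of Lemmas 3.2 and 3.3.* See Appendix A.4. ∎

Under the hypotheses of Lemma 3.3, the interval $(0,1]$ contributes at most $C\ell_0$ to $L$. This applies in each of the next three theorems, so their proofs only need to treat $t>1$.

### 3.2. Admissible initial values

We begin with the admissibility condition of [17].

**Theorem 3.4.** *If $U_0^\top\mathcal HU_0\leqslant0$, then*
$$
\ell(U(t))\leqslant C\ell_0e^t,\qquad t\geqslant0,
$$
*where $C$ is an absolute constant.*

*Proof.* By Lemma 2.4, $\|G\|\leqslant1$, $\|\hat U\|\leqslant\sqrt2$, and
$$
\|W(\tau)G(t)\|=\|U(\tau)G(\tau)^{-1}G(t)\|\leqslant1,\qquad\tau\leqslant t.\tag{3.3}
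$$
Given $t_0>0$, let $n=\lceil t_0\rceil$, $\tau=t_0/n$ and $T=e^{-\tau\mathcal H}$. Then
$$
W(t_0)^{[r]}-W(t_0)=(T^{[r]})^n(U_0^{[r]}-U_0)+\sum_{k=0}^{n-1}(T^{[r]})^{n-1-k}(T^{[r]}-T)W(k\tau).
$$
Let $|r|\leqslant e^{-t_0}/\ell_0$, so that $r^2t_0\leqslant1$. Lemmas 2.2 and 2.3 give $\|(T^{[r]})^m\|\leqslant e^{m\tau+1}$ for $m\leqslant n$, and $\|T^{[r]}-T\|\leqslant C|r|$. Multiply the identity by $G(t_0)$ on the right and use (3.3). Since either $n=1$ or $\tau\geqslant\frac12$, summing the geometric series gives
$$
\big\|\hat W(t_0)^{[r]}G(t_0)-\hat U(t_0)\big\|\leqslant C\ell_0e^{t_0}|r|.
$$
Thus (3.2) holds with $S_r=G(t_0)$ and $\rho=C\ell_0e^{t_0}$. For $t\geqslant1$, (3.3) and (2.5) also give
$$
\|\mathcal HU(t)\|=\|\mathcal He^{-\mathcal H}W(t-1)G(t)\|\leqslant e,\qquad\|\hat U'(t)\|\leqslant C.\tag{3.4}
$$
By Lemma 3.2 with $h=1$, we may take $\rho(t)=C\ell_0e^t$ and $w(t)=C$ for $t>1$. Proposition 3.1 yields the assertion. ∎

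### 3.3. Uniform localization under a spectral gap

Let $P$ be the orthogonal projector onto $\operatorname{span}\{v_1,\dots,v_N\}$, and let $P^\perp=\mathcal I-P$. In this subsection we assume
$$
\lambda_N+g\leqslant\min\{\lambda_{N+1},0\}\qquad\text{for some }g\in(0,1].\tag{3.5}
$$
With $\mu=\lambda_N+g/2\leqslant-g/2$, define
$$
T_+(t)=e^{-t(\mathcal H-\mu)}P^\perp,\qquad T_-(t)=e^{t(\mathcal H-\mu)}P.
$$
Both operators have norm at most $e^{-gt/2}$.

**Lemma 3.5.** *Under (3.5), $P$ is $(C,C)$-local and $T_\pm(t)$ are $(C,Ce^{-gt/4})$-local for all $t\geqslant0$, where $C$ depends only on $g$.*

*Proof.* See Appendix A.5. ∎

**Theorem 3.6.** *Assume (3.5) and $U_0^\top\mathcal HU_0\leqslant0$. Suppose that $\|PU_0a\|\geqslant s|a|$ for all $a\in\mathbb C^N$ and some $s\in(0,1]$. Then $U(t)$ converges to an orthonormal basis $U(\infty)$ of $\operatorname{Ran}P$, and*
$$
\|U(t)-U(\infty)\|\leqslant Cs^{-1}e^{-gt},\qquad\ell(U(t))\leqslant Cs^{-2},\qquad0\leqslant t\leqslant\infty,\tag{3.6}
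$$
*where $C$ depends only on $g$ and $\ell_0$.*

*Proof.* Let $B=PU_0$ and $B^+=(B^\top B)^{-1}B^\top$. Then $B^+B=I_N$, $BB^+=P$ and $\|B^+\|\leqslant1/s$. By Lemmas 3.5 and 2.2, $\|B^+B^{[r]}-I_N\|\leqslant C|r|/s\leqslant\frac12$ for $|r|\leqslant cs$. Multiplying $B^{[r]}(B^+)^{[r]}=P^{[r]}$ by $B^+$ gives
$$
(B^+)^{[r]}=(B^+B^{[r]})^{-1}B^+P^{[r]}.
$$
Hence $B^+$ is $(C/s,C/s)$-local.

Put $Y(t)=B^+e^{t\mathcal H}P$ and $F=\hat WY$. Then $YU=G$, so $FU=\hat U$, and
$$
F=\begin{pmatrix}P\\0\end{pmatrix}+\begin{pmatrix}T_+U_0B^+T_-\\ e^{\mu t}B^+T_-\end{pmatrix}.\tag{3.7}
$$
The last term is $(C/s,Cs^{-1}e^{-gt/2})$-local. For $S_r=Y^{[r]}U$ and $|r|\leqslant cs$, Lemma 2.2(a) therefore gives
$$
\|\hat W^{[r]}S_r-\hat U\|=\|(F^{[r]}-F)U\|\leqslant C(1+s^{-2}e^{-gt/2})|r|.
$$
So (3.2) holds with $\rho=C(s^{-1}+s^{-2}e^{-gt_0/2})$.

We next estimate the velocity. Write $\delta=s^{-1}e^{-gt}$. From $\hat U=FU$ and (3.7), we have $\|P^\perp U\|\leqslant\delta$ and $\|G\|\leqslant\delta$. Since $0\leqslant\mathcal I-UU^\top\leqslant\mathcal I$, and $PU$ acts between spaces of the same dimension,
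$$
\|(\mathcal I-UU^\top)P\|^2\leqslant\|P(\mathcal I-UU^\top)P\|=\|I_N-U^\top PU\|=\|G^\top DG+U^\top P^\perp U\|\leqslant2\delta^2.
$$
For $t\geqslant1$ we also have
$$
\|P^\perp\mathcal HU(t)\|=\|\mathcal He^{-\mathcal H}P^\perp U(t-1)G(t-1)^{-1}G(t)\|\leqslant C\delta.
$$
Now $U'=-(\mathcal I-UU^\top)(P+P^\perp)\mathcal HU$ and $G'=GU^\top\mathcal HU$. Together with (3.4), these estimates give
$$
\|\hat U'(t)\|\leqslant C\min\{1,s^{-1}e^{-gt}\},\qquad t\geqslant1.
$$
Integration proves the first inequality in (3.6), which is trivial for $t\leqslant1$. As $G\to0$ and $P^\perp U\to0$, the limit is an orthonormal basis of $\operatorname{Ran}P$.

By Lemma 3.2 with $h=1$, we may take, for $t>1$,
$$
\rho(t)=C(s^{-1}+s^{-2}e^{-gt/2}),\qquad w(t)=C\min\{1,s^{-1/2}e^{-gt/2}\}.
$$
Then $\int_1^\infty\rho w\,\mathrm dt\leqslant C(s^{-3/2}+s^{-2})$. Proposition 3.1 gives the second inequality for finite $t$, and it passes to the limit. ∎

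### 3.4. Subnormalized initial values

We now use the freedom to start away from orthonormality. Let $P_-$ be the spectral projector of $\mathcal H$ for $(-\infty,0)$. Suppose that, for some $\eta,\sigma\in(0,1]$ and $\kappa\geqslant0$,
$$
U_0^\top U_0\leqslant(1-\eta)I_N,\qquad U_0^\top\mathcal HU_0\leqslant\kappa I_N,\qquad|U_0^\top v|\geqslant\sigma\|v\|\quad\forall v\in\operatorname{Ran}P_-.\tag{3.8}
$$
The last condition says that $U_0$ covers the negative eigenspace. Here $N$ may exceed the number of negative eigenvalues, and admissibility is not required.

In this subsection $g\in[0,1]$ is any number such that $|\lambda_j|\geqslant g$ for all $j$. The value $g=0$ is always allowed, with $1/0=\infty$.

**Lemma 3.7.** *Let $t\geqslant1$ and $m=\min\{t,1/g\}$. The operator $f_z=(\mathcal I+e^{-z\mathcal H})^{-1}$ is holomorphic for $|z-t|<t/10$, and on this disc*
$$
\|f_z^{[r]}-f_t\|\leqslant C\big(m|r|+|z-t|/t\big),\qquad|r|\leqslant c/m,
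$$
*with absolute constants $C$ and $c$.*

*Proof.* See Appendix A.6. ∎

**Theorem 3.8.** *Under (3.8), for all $t>0$,*
$$
\ell(U(t))\leqslant C\min\{1+t,1/g\},\qquad0\leqslant E(U(t))-\frac12\sum_{\lambda_j<0}\lambda_j\leqslant\frac{CN}{t}.
$$
*If $g>0$, then $U(t)$ has a limit $U(\infty)$, and*
$$
\|U(t)-U(\infty)\|\leqslant Ce^{-gt/2},\qquad U(\infty)U(\infty)^\top=P_-,\qquad\ell(U(\infty))\leqslant C/g.
$$
*The constant $C$ depends only on $\ell_0$, $\eta$, $\sigma$ and $\kappa$.*

*Proof.* Since $M\geqslant D\geqslant\eta I_N$, we have $\|G\|\leqslant\eta^{-1/2}$, and $J$ is positive definite. Define $\mathcal R(z):L^2(\Omega)\oplus\mathbb C^N\to L^2(\Omega)$ by
$$
\mathcal R(z)=\big(f_z,\ -(\mathcal I-f_z)U_0\big).
$$
For $t>0$, the operator $f_t$ is injective and $f_te^{-t\mathcal H}=\mathcal I-f_t$. Hence $\ker\mathcal R(t)=\operatorname{Ran}\hat W(t)$.

We claim that $\mathcal R(t)^\top$ is bounded below uniformly in $t$. Let $\delta=\|\mathcal R(t)^\top v\|$, so that $\|f_tv\|\leqslant\delta$ and $|U_0^\top(\mathcal I-f_t)v|\leqslant\delta$. Then $|U_0^\top v|\leqslant2\delta$. Since $f_t\geqslant\frac12$ on $\ker P_-$, we also have $\|(\mathcal I-P_-)v\|\leqslant2\delta$. Therefore $\sigma\|P_-v\|\leqslant|U_0^\top P_-v|\leqslant4\delta$, and $\|v\|\leqslant6\delta/\sigma$. Consequently,
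$$
\mathcal N(t):=\mathcal R(t)J^{-1}\mathcal R(t)^\top\geqslant\frac{\sigma^2}{36}\,\mathcal I.
$$
As $\Pi$ is the $J$-orthogonal projector onto $\ker\mathcal R$,
$$
\Pi=\mathcal I-J^{-1}\mathcal R^\top\mathcal N^{-1}\mathcal R.\tag{3.9}
$$
In contrast to (1.2), the operators inverted here have uniformly bounded condition numbers.

Let $t\geqslant1$ and $m=\min\{t,1/g\}$. By Lemmas 3.7 and 2.2, for $|r|\leqslant c/m$ and $|z-t|\leqslant ct$,
$$
\|\mathcal R(z)^{[r]}-\mathcal R(t)\|+\|J^{[r]}-J\|\leqslant C\big(m|r|+|z-t|/t\big).
$$
For small $c$, Neumann series show that (3.9) extends holomorphically to $|z-t|\leqslant ct$ and is $(Cm,C)$-local there. By Cauchy's estimate, $\Pi'(t)$ is $(Cm,C/t)$-local. Differentiating (3.9) also gives
$$
\|\Pi'(t)\|\leqslant C\|\partial_tf_t\|\leqslant C\sup_{|\lambda|\geqslant g}|\lambda|e^{-t|\lambda|}\leqslant Ct^{-1}e^{-gt/2}.\tag{3.10}
$$
By Lemma 2.2(b), we may take $\rho(t)=C\min\{t,1/g\}$ and $w(t)=Ct^{-1}e^{-gt/4}$. Since
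$$
\int_1^t\rho w\,\mathrm d\tau\leqslant C\int_1^te^{-g\tau/4}\,\mathrm d\tau\leqslant C\min\{t,1/g\},
$$
Proposition 3.1 gives the bound on $\ell(U(t))$.

The upper left block of (3.9) reads $\mathcal I-UU^\top=f_t\mathcal N^{-1}f_t$. Together with $U=e^{-t\mathcal H}U_0G$, this gives
$$
\big(v_j,(\mathcal I-UU^\top)v_j\big)\leqslant Ce^{2\lambda_jt},\qquad|U^\top v_j|\leqslant Ce^{-\lambda_jt}.\tag{3.11}
$$
Now
$$
2E(U)-\sum_{\lambda_j<0}\lambda_j=\sum_{\lambda_j<0}|\lambda_j|\big(v_j,(\mathcal I-UU^\top)v_j\big)+\operatorname{tr}\big(U^\top\mathcal H(\mathcal I-P_-)U\big).
$$
By (3.8) the sum on the right has at most $N$ terms, and by (3.11) each lies in $[0,C/t]$. The trace lies between $0$ and $N\|G\|^2\sup_{\lambda\geqslant0}\lambda e^{-2t\lambda}\leqslant CN/t$. This proves the energy estimate.

Finally, let $g>0$. By (2.4) and (3.10), $\|U'(t)\|\leqslant Cge^{-gt/2}$ for $t\geqslant1/g$. Integration gives the convergence estimate, which is trivial for $t\leqslant1/g$. The identity $U(\infty)U(\infty)^\top=P_-$ follows from (3.11), and the localization bound passes to the limit. ∎

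The hypotheses (3.8) can be met without any knowledge of the eigenfunctions.

**Proposition 3.9.** *Let $0<h<\pi(2\sqrt2/\pi)^d$; for $d\leqslant3$ one may take $h=1$. Let $\Omega$ be the interior of a union of $N$ closed cubes of the grid $h\mathbb Z^d$, with centers $x_i$. Let $b_i$ be the normalized positive ground state of the Dirichlet Laplacian on the $i$th cube, and put*
$$
U_0=\tfrac12(b_1,\dots,b_N).
$$
*Then (2.3) and (3.8) hold for every potential with $|\mathcal V|\leqslant1$, with parameters depending only on $d$ and $h$.*

*Proof.* See Appendix A.7. ∎

### 3.5. Nearsightedness

Consider two problems $(\Omega,\mathcal V,U_0)$ and $(\tilde\Omega,\tilde{\mathcal V},\tilde U_0)$ with $N$ and $\tilde N$ orbitals, and extend all functions by zero. We say that the problems *agree* in an open ball $\mathbb B$ if:

- $\Omega\cap\mathbb B=\tilde\Omega\cap\mathbb B$, and $\mathcal V=\tilde{\mathcal V}$ on this set;
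- every initial orbital that is centered in $\mathbb B$, or does not vanish in $\mathbb B$, occurs in both problems with the same index and center.

**Theorem 3.10.** *Suppose that both problems satisfy (2.1), (2.3) and the hypotheses of one of Theorems 3.4, 3.6 and 3.8, with the same parameters. In the case of Theorem 3.6, suppose also that the gap is common:*
$$
\max\{\lambda_N,\tilde\lambda_{\tilde N}\}+g\leqslant\min\{\lambda_{N+1},\tilde\lambda_{\tilde N+1},0\}.
$$
*If the problems agree in the ball of radius $R$ about $x_i$, then*
$$
\|u_i(t)-\tilde u_i(t)\|_{L^2}\leqslant4e^{-R/L(t)},\qquad t\geqslant0,
$$
*where $L(t)$ is $C\ell_0e^t$, $Cs^{-2}$ or $C\min\{1+t,1/g\}$, respectively, and $C$ has the same dependence as in that theorem.*

*Proof.* The direct sum $U\oplus\tilde U$ solves (1.1) for $\mathcal H\oplus\tilde{\mathcal H}$ and inherits the hypotheses on the spectrum, the Gram matrix, the energy matrix and the overlap. The preceding proofs use only three properties of the weight: it acts as a bounded real symmetric operator, Lemma 2.3 holds for it, and the initial value is local. We apply them with a matrix-valued weight.

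Let $0<R'<R$ and $\psi(x)=\max\{R'-|x-x_i|,0\}$. Define
$$
\Phi(v,\tilde v)=\tfrac12\psi\cdot(v-\tilde v,\ \tilde v-v)
$$
on $L^2(\Omega)\oplus L^2(\tilde\Omega)$, and likewise on $\mathbb C^N\oplus\mathbb C^{\tilde N}$. This is well defined because $\psi$ has compact support in the ball of agreement. Inside that ball, the change of variables $(v\pm\tilde v)/\sqrt2$ preserves the integrand of the quadratic form and turns $\Phi$ into $\operatorname{diag}(0,\psi)$. The computation in Appendix A.2 therefore proves Lemma 2.3 for $\Phi$.

Add zero columns so that the two index sets coincide. In the new variables,
$$
e^{r\Phi}(U\oplus\tilde U)e^{-r\Phi}=\frac12\begin{pmatrix}U+\tilde U&(U-\tilde U)e^{-r\psi}\\ e^{r\psi}(U-\tilde U)&e^{r\psi}(U+\tilde U)e^{-r\psi}\end{pmatrix}.\tag{3.12}
$$
At $t=0$ we have $\psi(U_0-\tilde U_0)=0$ and $(U_0-\tilde U_0)\psi=0$. So only the lower right block depends on $r$, and it differs from its value at $r=0$ by $e^{r\psi}U_0e^{-r\psi}-U_0$. By Lemma 2.2(a), $U_0\oplus\tilde U_0$ is $(4\ell_0,2)$-local for $\Phi$.

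It follows that (3.12) has norm at most $2$ at time $t$ for $r=-1/L(t)$. Applying its upper right block to the $i$th coordinate vector gives
$$
\tfrac12e^{R'/L(t)}\|u_i(t)-\tilde u_i(t)\|_{L^2}\leqslant2.
$$
It remains to let $R'\to R$. ∎

**Corollary 3.11.** *In the setting of Proposition 3.9, let $0<\varepsilon\leqslant1$ and $R=C(1+t)\log(4/\varepsilon)$ with a suitable $C=C(d,h)$. Then $u_i(t)$ is obtained with $L^2$ error at most $\varepsilon$ by solving (1.1) only on the cubes that meet the ball of radius $R$ about $x_i$.*

*Proof.* The smaller problem is again of the form in Proposition 3.9, and it agrees with the original one in the ball. Apply Theorem 3.10 with $g=0$. ∎

These $N$ subproblems are mutually independent, and each has $O(R^d)$ orbitals, however large $N$ is.

## 4. Optimality

### 4.1. Exponential spreading and the exponent two

**Theorem 4.1.** *Among one-dimensional problems on finite unions of intervals with $\lambda_1=-1$, $U_0^\top U_0=I_N$, $U_0^\top\mathcal HU_0\leqslant0$ and $\ell(U_0)\leqslant80$, the following hold with an absolute constant $c>0$.*

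(a) *For every $t\geqslant0$ there is a problem with $\ell(U(t))\geqslant ce^t$.*

(b) *For every $\alpha\in[4/3,2)$ there is a sequence of problems satisfying the hypotheses of Theorem 3.6 with $g=2/\alpha-1$ and $s\to0$, such that $\ell(U(\infty))\geqslant cs^{-\alpha}$.*

*Proof.* We first construct the problems. Let $n\geqslant3$ be odd and $\frac12<\beta\leqslant\frac34$. List the residues modulo $n$ as $0,1,-1,2,-2,\dots$, and let $m(j)\in\{0,\dots,n-1\}$ be the position of $j$ in this list. Cell $j$ consists of the four intervals
$$
I_{j,a}=\big(8m(j)+2a-2,\ 8m(j)+2a-1\big),\qquad a=1,\dots,4.
$$
Let $\Omega$ be the union of all cells. On $I_{j,a}$ put $\mathcal V=\Lambda_{aa}-\pi^2$, where
$$
\Lambda=\operatorname{diag}(-1,\,-\beta,\,\beta-1,\,0).
$$
The ground states of the intervals span an invariant subspace $\mathbb C^n\otimes\mathbb C^4$, on which $\mathcal H=I_n\otimes\Lambda$. All other eigenvalues are positive. For $N=2n$, (3.5) holds with $g=2\beta-1$.

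We place two centers at the midpoint of each cell. For $0\leqslant s\leqslant\frac12$, let $U_0:\mathbb C^n\otimes\mathbb C^2\to\mathbb C^n\otimes\mathbb C^4$ be the real block circulant operator whose symbol at $k\in\frac{2\pi}n\mathbb Z$ is
$$
U_0(k)=\begin{pmatrix}\gamma q&s\\ s&-\gamma\bar q\\0&\gamma p\\ \gamma p&0\end{pmatrix},\qquad p=\frac{1+e^{ik}}2,\quad q=\frac{1-e^{ik}}2,\quad\gamma=\sqrt{1-s^2}.
$$
Its columns are orthonormal, and $U_0^\top\mathcal HU_0\leqslant0$. Both singular values of the upper $2\times2$ block equal $(s^2+\gamma^2|q|^2)^{1/2}$, so the overlap is $s$. The operator $U_0$ is a sum of three cyclic shifts, by $-1$, $0$ and $1$ cells, each of norm at most $1$ and spatial range at most $20$. Hence it is $(20,3e)$-local, and Lemma 2.2(b) gives $\ell(U_0)\leqslant80$.

By Lemma 2.4 the solution is block circulant. Its symbol $U(t;k)$ has orthonormal columns and satisfies
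$$
U'=(Z\Lambda-\Lambda Z)U,\qquad Z=UU^*.\tag{4.1}
$$
At $k=0$ the columns stay in the invariant planes spanned by $e_2,e_4$ and by $e_1,e_3$, respectively. In particular, $U_{11}(t;0)=0$.

Let $k_1=2\pi/n$. By the ordering of the cells, there is a weight equal to $\frac n{2\pi}\cos(jk_1)$ on the convex hull of cell $j$. The block of $\phi U-U\phi$ from the Fourier mode $0$ to the mode $k_1$ is $\frac n{4\pi}(U(t;0)-U(t;k_1))$. Lemma 2.2(a) thus gives
$$
\ell(U(t))\geqslant\frac n{16\pi}\,|U_{11}(t;k_1)|.\tag{4.2}
$$
From now on $k=k_1$, so that $|q|=\sin(\pi/n)\geqslant2/n$ and $|p|\geqslant\frac12$.

(a) Denote the solution for $s=0$ by $\tilde U$. Its columns lie in orthogonal invariant planes and are normalized separately. Thus $\tilde U(t)=e^{-t\Lambda}\tilde U_0\tilde G(t)$, where $\tilde G$ is diagonal with entries at most $2$ and $2e^{-(1-\beta)t}$, and
$$
|\tilde U_{11}(t)|=\frac{|q|e^t}{(|q|^2e^{2t}+|p|^2)^{1/2}}.\tag{4.3}
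$$
Choose $n$ with $e^t\leqslant n\leqslant3e^t$. Then (4.3) is at least $\frac12$, and (4.2) proves (a).

(b) Take $\beta=1/\alpha$ and $\varepsilon=1/70$. Define $t_1$ and $s$ by
$$
|q|e^{t_1}=1/\varepsilon,\qquad se^{\beta t_1}=\varepsilon.
$$
Then $s\to0$ as $n\to\infty$, and $n\geqslant\varepsilon^3s^{-\alpha}$. By (4.2), it suffices to prove $|U_{11}(\infty)|\geqslant\frac12$.

Since $U_0=\gamma\tilde U_0+s(e_2,e_1)$,
$$
\big\|\gamma^{-1}e^{-t\Lambda}U_0\tilde G(t)-\tilde U(t)\big\|\leqslant4se^{\beta t}.
$$
The columns of $e^{-t\Lambda}U_0$ span $\operatorname{Ran}Z(t)$. As $Z$ and $\tilde Z=\tilde U\tilde U^*$ are orthogonal projectors of equal rank,
$$
\|Z-\tilde Z\|=\|(I_4-Z)\tilde U\|\leqslant4se^{\beta t}.
$$
The generator in (4.1) is skew-Hermitian, so Duhamel's formula yields
$$
\|U(t_1)-\tilde U(t_1)\|\leqslant2s+\int_0^{t_1}8se^{\beta t}\,\mathrm dt\leqslant18\varepsilon.
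$$
By (4.3), $|\tilde U_{11}(t_1)|\geqslant1-\varepsilon$, and hence $|U_{11}(t_1)|\geqslant1-19\varepsilon$.

The vector $\gamma qe^te_1+se^{\beta t}e_2+\gamma pe_4$ lies in $\operatorname{Ran}Z(t)$. For $t\geqslant t_1$, the equation $U'=-(I_4-Z)\Lambda U$ therefore gives
$$
|U_{11}'|\leqslant|(I_4-Z)e_1|\leqslant\frac{se^{\beta t}+1}{\gamma|q|e^t}\leqslant4\varepsilon e^{-(t-t_1)/4}.
$$
Integrating, we conclude that $|U_{11}(\infty)|\geqslant1-35\varepsilon=\frac12$. ∎

In these examples $\mathcal H$ does not couple different cells. The spreading is caused entirely by the nonlinear term.

**Remark 4.2.** Under the hypotheses of Theorem 3.6, the Löwdin basis $U_L=B(B^\top B)^{-1/2}$, with $B=PU_0$, satisfies $\ell(U_L)\leqslant C/s$. Indeed, the operator $\left(\begin{smallmatrix}0&B\\B^\top&0\end{smallmatrix}\right)$ has its spectrum in $\{0\}\cup\pm[s,1]$, and $U_L/2$ is a block of its spectral projector for $[s,1]$. Integrating the resolvent identity over the rectangle with vertices $s/2\pm i$ and $2\pm i$ gives $\|U_L^{[r]}-U_L\|\leqslant C|r|/s$ for $|r|\leqslant cs$. By Theorem 4.1(b), the basis selected by the flow can have a localization length close to the square of this bound.

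**Remark 4.3.** The assumption $\eta>0$ in Theorem 3.8 cannot be dropped. In the construction above, take $\Lambda=\operatorname{diag}(1,-1,2,2)$ and $U_0(k)=(qe_1+pe_4,\ e_2)$. This orthonormal initial value satisfies the other hypotheses with $\sigma=g=1$ and $\kappa=2$. The entry $U_{11}$ is again given by (4.3), so $\ell(U(t))\geqslant ce^t$ when $e^t\leqslant n\leqslant3e^t$. The solution starting from $U_0/2$ has the same span at every finite time, but its localization length is bounded uniformly in $t$ and $n$.

**Remark 4.4.** The sets in Theorem 4.1 are disconnected only for convenience. Fix $n$, work on $(0,8n)$, and put $\mathcal V=\nu$ outside the cells. As $\nu\to\infty$ the quadratic forms increase to that of $\mathcal H$, so the compact resolvents converge in norm. The eigenvalues, the overlap, $M(t)$ and $M'(t)$ converge, and hence so does $U(t)$. In case (b), $U(\infty)$ converges too, by (3.6). The commutator estimate behind (4.2) therefore persists for large $\nu$. After a rescaling by a factor close to $1$, which restores (2.1), both lower bounds hold on an interval with slightly changed constants.

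### 4.2. Linear spreading

**Theorem 4.5.** *Let $\Omega=(0,n)$ with $n\in\mathbb N_+$, let $\mathcal V=-1$, and take $U_0$ from Proposition 3.9 with $h=1$. Then*
$$
\ell(U(t))\geqslant c\min\{1+t,n\},\qquad t\geqslant0,
$$
*with an absolute constant $c>0$. For infinitely many $n$, the hypotheses of Theorem 3.8 hold with $g=1/n$.*

*Proof.* Here $v_j=\sqrt{2/n}\,\sin(j\pi x/n)$ and $\lambda_j=(j\pi/n)^2-1$, so
$$
|\lambda_j|\geqslant\frac\pi n\Big|j-\frac n\pi\Big|.
$$
Since $1/\pi<1/3$, the fractional part of $n/\pi$ lies in $[\frac13,\frac23]$ for infinitely many $n$. This proves the last assertion.

For a large absolute constant $A$, put
$$
\nu=\lceil An/t\rceil,\qquad j=\lfloor n/\pi\rfloor-\nu,\qquad m=2\nu+1.
$$
Because $\ell\geqslant1$, we may assume that $\min\{t,n\}$ is so large that $j\geqslant1$. Then $\lambda_j\leqslant-\pi A/t$ and $\lambda_{j+m}\geqslant\pi A/t$. Write $Z=U(t)U(t)^\top$. By (3.11), we can fix $A$ so that
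$$
\|(\mathcal I-Z)v_j\|\leqslant\tfrac18,\qquad\|Zv_{j+m}\|\leqslant\tfrac18.
$$
For $\chi(x)=\cos(m\pi x/n)$ we have $(v_{j+m},\chi v_j)=\frac12$, and hence
$$
\big(v_{j+m},(\chi Z-Z\chi)v_j\big)\geqslant\tfrac14.
$$
The function $\frac n{m\pi}\chi$ is a weight, and $Z$ is $(\ell(U(t)),4)$-local. Lemma 2.2(a) gives $\ell(U(t))\geqslant n/(32\pi m)$. The assertion follows from $m\leqslant2An/t+3$. ∎

## 5. Concluding remarks

We have determined how far the orbitals of the quasi-Grassmannian gradient flow can spread, uniformly in the size of the system, for three classes of initial values with $U_0^\top U_0\leqslant I_N$. Admissibility alone permits exponential spreading. A gap and a positive overlap keep the orbitals localized for all time. Subnormalized initial values that satisfy (3.8) spread at most linearly even without a gap, and Remark 4.3 shows that orthonormal ones need not. Thus the freedom to start from non-orthonormal data can improve the localization of the flow by an exponential factor.

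Our results concern linear operators and continuous time. We have not treated Gram matrices with eigenvalues above $1$, the discrete scheme of [18], or self-consistent potentials. The best exponent of $s$ in Theorem 3.6 for one prescribed gap also remains open.

## Appendix A. Detailed proofs

### A.1. Proof of Lemma 2.2

The map $r\mapsto T^{[r]}$ is entire. Its norm depends only on $\operatorname{Re}r$, because $e^{iy\phi}$ is unitary for real $y$. Hence $T^{[r]}-T$ is bounded by $2K$ on the disc $|r|\leqslant1/\rho$, and it vanishes at $r=0$. The Schwarz lemma gives (a). The three lines theorem gives $\|T^{[r]}\|\leqslant\|T\|^{1-\rho|r|}K^{\rho|r|}$ for real $|r|\leqslant1/\rho$. Since $\|T\|\leqslant K$, this implies (b). ∎

### A.2. Proof of Lemma 2.3

Let $a(u,v)=\int(\nabla u\cdot\nabla\bar v+\mathcal Vu\bar v)$ and $y(\tau)=(e^{-\tau z\mathcal H})^{[r]}y_0$. Put
$$
m=\int|\nabla\phi|^2|y|^2\leqslant\|y\|^2,\qquad j=\operatorname{Im}\int\bar y\,\nabla\phi\cdot\nabla y.
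$$
For real $\theta$, direct expansion and (2.1) give
$$
a(e^{-r\phi}y,e^{r\phi}y)=a(y,y)-r^2m+2irj,
$$
$$
a(e^{i\theta\phi}y,e^{i\theta\phi}y)=a(y,y)+2\theta j+\theta^2m\geqslant-\|y\|^2.
$$
With $\theta=-r\operatorname{Im}z/\operatorname{Re}z$, we obtain
$$
\begin{aligned}
\frac12\frac{\mathrm d}{\mathrm d\tau}\|y\|^2&=-\operatorname{Re}\big(z\,a(e^{-r\phi}y,e^{r\phi}y)\big)\\
&=-(\operatorname{Re}z)\big(a(y,y)+2\theta j-r^2m\big)\leqslant(\operatorname{Re}z)(1+\theta^2+r^2)\|y\|^2.
\end{aligned}
$$
The last coefficient equals $\operatorname{Re}z+r^2|z|^2/\operatorname{Re}z$. Integration over $0\leqslant\tau\leqslant1$ proves the lemma. ∎

### A.3. Proof of Lemma 2.4

If $a^\top M(t)a=0$ for a real vector $a$, then $Da=0$ and $U_0a=0$, so $a=0$. Thus $M(t)>0$. Since $U_0\in(H_0^1)^N$, the derivative $M'=-2W^\top\mathcal HW$ is continuous on $[0,\infty)$.

Define $G$ by the linear equation $G'=-\frac12M^{-1}M'G$ with $G(0)=I_N$. Then $(G^\top MG)'=0$, so $G^\top MG=I_N$ and $GG^\top=M^{-1}$. Consequently,
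$$
G'=GG^\top(W^\top\mathcal HW)G,\tag{A.1}
$$
and $U=WG$ solves (1.1). Moreover, $U^\top U=I_N-G^\top DG\leqslant I_N$.

Conversely, given a solution $U$, solve $\tilde G'=\tilde G\,U^\top\mathcal HU$ with $\tilde G(0)=I_N$. Then $U\tilde G^{-1}$ solves the linear heat equation with initial value $U_0$, so $U=W\tilde G$. Hence $\tilde G$ satisfies the ordinary differential equation (A.1), and $\tilde G=G$.

Finally, $M''=4(\mathcal HW)^\top\mathcal HW\geqslant0$ for $t>0$. If $U_0^\top\mathcal HU_0\leqslant0$, then $M'(0)\geqslant0$, so $M$ is nondecreasing. For $\tau\leqslant t$ this gives
$$
\|G(\tau)^{-1}G(t)\|^2=\|G(t)^\top M(\tau)G(t)\|\leqslant1.\qquad∎
$$

### A.4. Proofs of Lemmas 3.2 and 3.3

For Lemma 3.2, let $|z-t|\leqslant\varepsilon h$ and $|r|\leqslant\varepsilon/\rho$, with $\varepsilon\leqslant\frac12$. Lemmas 2.2 and 2.3, and the Schwarz lemma on $|z-t|\leqslant h/2$, give
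$$
\big\|(e^{-(z-t_0)\hat{\mathcal H}})^{[r]}-e^{-h\hat{\mathcal H}}\big\|\leqslant C\varepsilon,\qquad\|J^{[r]}-J\|\leqslant8\varepsilon.
$$
Put $\tilde S_r=S_rG(t_0)^{-1}G(t)$ and $F_r=\hat W(z)^{[r]}\tilde S_r$. We have
$$
\hat W(z)=e^{-(z-t_0)\hat{\mathcal H}}\hat W(t_0),\qquad\hat U(t)=e^{-h\hat{\mathcal H}}\hat U(t_0)G(t_0)^{-1}G(t).
$$
So (3.2) implies $\|F_r-\hat U(t)\|\leqslant C\varepsilon$. By (2.4), the matrix
$$
F_{-r}^\top J^{[r]}F_r=\tilde S_{-r}^\top M(z)^{[r]}\tilde S_r
$$
is within $C\varepsilon$ of $I_N$. Fix $\varepsilon=\varepsilon(b)$ with $C\varepsilon\leqslant\frac12$. Then the three square matrices on the right are invertible, and
$$
\Pi(z)^{[r]}=F_r\big(F_{-r}^\top J^{[r]}F_r\big)^{-1}F_{-r}^\top J^{[r]}
$$
has norm at most $C$. Thus $\Pi(z)$ is holomorphic and $(\rho/\varepsilon,C)$-local on the disc $|z-t|\leqslant\varepsilon h$. By Cauchy's estimate, $\Pi'(t)$ is $(\rho/\varepsilon,C/h)$-local. Since $\|\Pi'(t)\|\leqslant2b\|\hat U'(t)\|$, Lemma 2.2(b) with $\theta=\frac12$ proves Lemma 3.2.

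For Lemma 3.3, apply Lemma 3.2 with $t_0=0$, $h=t$, $S_r=I_N$ and $\rho=4\ell_0$. We have $\|(\mathcal H+2)^{1/2}U_0\|^2\leqslant\kappa+2$, so the spectral theorem gives $\|\mathcal HW(t)\|\leqslant Ct^{-1/2}$ for $t\leqslant1$. By (2.5), $\|\hat U'(t)\|\leqslant Ct^{-1/2}$, and the assertion follows. ∎

### A.5. Proof of Lemma 3.5

Let $T=e^{-\mathcal H}$. Its spectrum on $\operatorname{Ran}P$ lies in $[e^{-\lambda_N},e]\subset[1,e]$. The rest of its spectrum is at distance at least $1-e^{-g}\geqslant g/2$ from this interval. Consider the contour at distance $g/4$ from the interval. Since $\|T^{[r]}-T\|\leqslant C|r|$, the resolvent of $T^{[r]}$ is bounded by $8/g$ on this contour for $|r|\leqslant cg$. Contour integration shows that $P$ and $e^{\mathcal H}P$ are $(C,C)$-local.

For $0\leqslant t\leqslant1$, it follows that
$$
T_+(t)=e^{\mu t}e^{-t\mathcal H}P^\perp,\qquad T_-(t)=e^{-\mu t}e^{-(1-t)\mathcal H}\,e^{\mathcal H}P
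$$
are $(C,C)$-local. As $\|T_\pm(1)\|\leqslant e^{-g/2}$, Lemma 2.2(a) gives $\|T_\pm(1)^{[r]}\|\leqslant e^{-g/4}$ for $|r|\leqslant c(g)$. The identity $T_\pm(t)=T_\pm(1)^{\lfloor t\rfloor}T_\pm(t-\lfloor t\rfloor)$ finishes the proof. ∎

### A.6. Proof of Lemma 3.7

Let $n=\lceil t\rceil$, $\zeta=z/n$ and $T=e^{-\zeta\mathcal H}$. Then $\operatorname{Re}\zeta\geqslant0.45$, $|\operatorname{Im}\zeta|\leqslant0.1$ and $|\zeta|\leqslant1.1$. Hence $\|T^{[r]}-T\|\leqslant C|r|$ for $|r|\leqslant1$. Partial fractions give
$$
f_z=(\mathcal I+T^n)^{-1}=\frac1n\sum_\theta(\mathcal I-e^{-i\theta}T)^{-1},
$$
where $\theta$ runs over the odd multiples of $\pi/n$ in $(-\pi,\pi]$.

For $\lambda\geqslant-1$, the number $|1-e^{-i\theta-\zeta\lambda}|$ is bounded below by each of
$$
\big|1-e^{-\lambda\operatorname{Re}\zeta}\big|\geqslant c\min\{|\lambda|,1\},\qquad|1-e^{-i\theta}|-|1-e^{-\zeta\lambda}|\geqslant\tfrac2\pi|\theta|-C\min\{|\lambda|,1\}.
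$$
On the spectrum of $\mathcal H$ it is therefore at least $c(|\theta|+g)$. Thus $\|(\mathcal I-e^{-i\theta}T)^{-1}\|\leqslant C/(|\theta|+g)$, and $f_z$ is holomorphic.

Since $|\theta|+g\geqslant1/m$, the resolvent identity gives, for $|r|\leqslant c/m$,
$$
\|f_z^{[r]}-f_z\|\leqslant\frac{C|r|}n\sum_{j\geqslant1}\Big(\frac jn+g\Big)^{-2}\leqslant C|r|\min\{n,1/g\}\leqslant Cm|r|.
$$
Finally, $(1+e^{-\xi})^{-1}$ is bounded on the double sector $|\operatorname{Im}\xi|\leqslant|\operatorname{Re}\xi|$, so $\|f_z\|\leqslant C$. The Schwarz lemma gives $\|f_z-f_t\|\leqslant C|z-t|/t$. ∎

### A.7. Proof of Proposition 3.9

The functions $b_i$ are supported in cubes with disjoint interiors. Therefore
$$
U_0^\top U_0=\tfrac14I_N,\qquad U_0^\top\mathcal HU_0\leqslant\tfrac14\big(d\pi^2h^{-2}+1\big)I_N,\qquad\|U_0^{[r]}\|\leqslant\tfrac12e^{|r|h\sqrt d/2}.
$$
It remains to verify the covering condition. Define $0<\theta_1<\theta_2<\pi/2$ by $\sin\theta_1=h/\pi$ and $\sin\theta_2=(2\sqrt2/\pi)^d$.

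Let $v\in\operatorname{Ran}P_-$ with $\|v\|=1$. Then $\|\nabla v\|^2\leqslant-\int\mathcal V|v|^2\leqslant1$. Let $v_h$ be the function equal to the mean of $v$ on each cube. Poincaré's inequality on a cube gives $\|v-v_h\|\leqslant\sin\theta_1$, and hence $\|v_h\|\geqslant\cos\theta_1$.

The inner product of $b_i$ with the normalized indicator function of its cube is $\sin\theta_2$. The part of $b_i$ with mean zero on that cube thus has norm $\cos\theta_2$. It follows that
$$
2|U_0^\top v|\geqslant\sin\theta_2\,\|v_h\|-\cos\theta_2\,\|v-v_h\|\geqslant\sin(\theta_2-\theta_1).
$$
So (3.8) holds with $\eta=\frac34$ and $\sigma=\frac12\sin(\theta_2-\theta_1)$. ∎
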